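# A Memory Threshold for Unremovable Open-Source Watermarks on Smoothed Stationary Languages

Claude

*Autonomous unpublished manuscript*

## Abstract

A watermark for an open-source language model can be unremovable only if the released model leaves the attacker uncertain about the original. We ask when this uncertainty exists if the original is *stationary*, as the law of a randomly placed window of text is. We find a sharp threshold for exactly stationary languages whose dependencies at distance $j$ are randomly perturbed and have size $j^{-\alpha}$, with $\alpha>2$.

Say that a watermark has memory exponent $\beta$ if prepending a token to a context of length $j$ changes its effect on the logits by $O(j^{-\beta})$. Every watermark with $\beta>\alpha$, however it was embedded, is removed by one polynomial-time attack. The attack recovers the original model to any inverse-polynomial accuracy without clean text, a reference model, a quality oracle or the detector. It also removes language-independent Gaussian and green-list biases with public covariance, however they depend on the context.

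At $\beta=\alpha$, for near-uniform token frequencies and a range of text lengths, we construct a watermark that is detected from text. It costs $O(\varepsilon^2)$ in KL divergence per token to embed and $\Omega(1)$ to remove. This holds against an unbounded attacker who has all the weights, has no clean text, and may output any model.

## 1 Introduction

Once a language model is published, its owner no longer controls how it is run. A watermark must then live in the model and survive whatever its users do. Christ, Gunn, Malkin and Raykova [CGMR24] began the formal study of this problem. They add Gaussian noise to the output biases and identify ideal text with the distribution of the original model. Their unremovability theorem assumes that the attacker's posterior on the original biases is a Gaussian centered at the released ones.

Some assumption is needed, since an attacker who can train its own model can ignore the released one. But an attacker who cannot learn a language may still know identities that it satisfies. If training windows are cut from a text stream at random positions, their law does not change when the window moves by one token. This property is *stationarity*. A watermark that breaks it may give itself away.

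Which watermarks can hide from an attacker who knows that the language is stationary, and can any? We show that the answer depends on how far back the watermark looks, compared with the language itself.

**Our contributions.** We assume throughout that the original model is exactly stationary. Our main results concern *smoothed* languages. In these, each interaction between tokens $j$ apart is arbitrary of size $O(j^{-\alpha})$, with $\alpha>2$, plus an independent uniform perturbation of the same order.

1. *Every watermark that forgets faster than the language is removable* (Theorem 3 and Corollary 1). If the memory exponent exceeds $\alpha$, a polynomial-time attack recovers every next-token probability within a factor $e^{\pm\eta}$. The watermark needs no parametric form and may depend on the language. Reaching the same accuracy from clean text takes $\exp(\Omega(\eta^{-1/\alpha}))$ tokens.

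2. *Long memory alone does not help* (Theorem 3). The same attack removes any Gaussian bias that is independent of the language and has a public covariance, even if it depends on the whole context. It also removes green lists seeded by any public function of the context, and smooth sliding-window samplers. It only queries the model, so obfuscation is no defense.

3. *The threshold is attained* (Theorem 4). For near-uniform token frequencies, we give a watermark with memory exponent $\alpha$ that preserves stationarity exactly. It is detected from $O(\lambda/\varepsilon^2)$ tokens, where $\lambda$ is the security parameter, provided that the text is shorter than a constant times the number of edited weights. It withstands arbitrary changes to the model by an attacker without clean text. Removal costs a factor $\Omega(1/\varepsilon^2)$ more than embedding.

Two further results need no decay assumption. Under a rank condition, $2n+2$ queries on an alphabet of $n$ tokens undo a sliding-window bias at a given context exactly (Theorem 1). In particular they reveal the key of [CGMR24]. And for almost every stationary language, no bias specified by a finite key hides the original from an unbounded attacker (Theorem 2).

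## 2 Technical Overview

**Reading the model backward (Section 5.1).** Stationarity says that the prediction after a context $w$ is a mixture of the predictions after the contexts $aw$. The mixture weights form the *backward model*: they give the law of the token before $w$. A sliding-window watermark treats $w$ and $aw$ alike. It therefore preserves the mixture structure, and linear algebra recovers the original.

**Removing an unknown watermark (Section 5.2).** When $w$ is long, prepending a token moves the logits only slightly. A smooth watermark is nearly affine at this scale, and affine maps preserve mixture weights. So the true backward model is an approximate null vector of the observed changes in the logits.

Keyed noise can be far larger than these changes. We suppress it by trying many endings of $w$, all of which have nearly the same backward model. We project away the directions in which the noise is strongly correlated and subtract the covariance of the rest. This lets us generate clean text from right to left, and averaging over that text gives the forward model.

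**Our scheme (Section 6).** A stationary language has free coordinates: its token frequencies and its conditional log-odds ratios. Every choice of these extends to exactly one stationary language, by repeated matrix scaling. We treat them as the weights of the model and rotate one level of them slightly toward a key. The scaling spreads this change over all distances. A contraction argument shows that its total size stays $O(\varepsilon)$.

**Proving unremovability (Theorem 4).** The key is a small multiple of the original weights plus a part that the attacker cannot predict. So the detector's score on any text the attacker writes is nearly proportional to the sum of the original weights along that text. Natural text makes this sum large with probability $1-e^{-\Omega(T)}$. To avoid detection, the attacker must write text that the language almost never produces.

## 3 Related work

Green-list watermarks [KGW+23, ZALW24] and tournament sampling [DSG+24] change the sampler. Open-source schemes distill such a sampler [GLLH24] or perturb the weights [CGMR24, BSR25, BRP26]. Experiments show that ordinary model edits weaken them [GJSV25], and [SSH26] bounds the evidence left after a given edit. The text-level theorem of [CGMR24] restricts the attacker to changing biases. Our detector follows theirs in summing key entries over distinct items of the text. We derive the attacker's uncertainty from a proper prior and place no restriction on its output.

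Many attacks use a second model [JSV24, CHS24, WGZ+26]. The impossibility result of [ZEF+24] uses a quality oracle and a perturbation oracle, and that of [CGZ24] concerns undetectable schemes. The closest attack to ours is De-mark [CWGH25], which needs no second model. It targets fixed-window green lists and assumes that the original model, asked to choose between two tokens at random, is fair up to symmetric noise. Some structure is necessary, since a bias cannot be told apart from the preferences of an unrestricted base model [SL26].

Our tools are classical. The coordinates in Lemma 1 are a stationary form of marginal log-linear parameters [BR02], analogous to partial autocorrelations and to vines [BC02]. Lemma 2 is a standard kind of estimate for chains with long memory [BFG99]. Subtracting a noise covariance comes from errors-in-variables regression [Ful87]. The perturbed prior follows smoothed analysis [ST04], and the correlation argument in Theorem 4 is in the spirit of fingerprinting codes [Tar03].

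## 4 Preliminaries and definitions

The tokens are $0,\dots,n-1$, with $n\ge2$, and $\lambda\ge2$ is the security parameter. We write $x=e^{\pm\eta}y$ for $|\ln(x/y)|\le\eta$, and $\operatorname{osc}f=\max f-\min f$. Algorithms work over the reals. Eigendecomposition, convex quadratic programming and matrix scaling count as polynomial-time operations.

### 4.1 Stationary languages

A *model* $P$ assigns a positive distribution $P(\cdot\mid w)$ to every finite word $w$, including the empty one. We write $P(w)$ for the probability that its output begins with $w$. Its logits are $\ell_w(y)=\ln\frac{P(y\mid w)}{P(0\mid w)}$, viewed as a vector in $\mathbb R^{n-1}$.

**Definition 1 (Stationarity).** $P$ is *stationary* if $\sum_aP(aw)=P(w)$ for every $w$. Its *backward model* is $b_w(a)=P(aw)/P(w)$.

A stationary model satisfies
$$P(y\mid w)=\sum_a b_w(a)\,P(y\mid aw).\tag{1}$$
Its *weights at level* $j$ are the numbers
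$$\Theta_w(a,y)=\ell_{aw}(y)-\ell_{0w}(y)=\ln\frac{P(awy)\,P(0w0)}{P(aw0)\,P(0wy)},\qquad |w|=j.$$
They vanish when $a=0$ or $y=0$.

**Lemma 1.** *Let $\pi$ be a positive distribution on tokens, and let $\Theta_w(a,y)$, for $a,y\neq0$, be arbitrary reals. Exactly one stationary model has first-token law $\pi$ and these weights. Its probabilities of words of length $j+2$ depend only on $\pi$ and the levels up to $j$.*

Fix constants $\alpha>2$, $B>0$ and $0<\rho\le1/4$. Put $\delta_j=B(j+1)^{-\alpha}$ and $s_j=\rho\delta_j$.

**Definition 2 (Smoothed language).** Fix a positive $\pi$ and a baseline with $|\bar\Theta_w(a,y)|\le(\frac14-\rho)\delta_{|w|}$. The *smoothed language* is the random stationary model with first-token law $\pi$ and weights
$$\Theta_w(a,y)=\bar\Theta_w(a,y)+s_{|w|}R_{awy}\qquad(a,y\ne0),$$
where the $R_g$ are independent and uniform on $[-1,1]$. We put $\mu=\min_y\pi(y)$.

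Let
$$\Gamma_t=\sum_{j\ge t}(j-t+1)\delta_j=O\big((t+1)^{2-\alpha}\big),\qquad\Gamma=\Gamma_0.$$
Define also
$$I_w(a,y)=\ln\frac{P(y\mid aw)}{P(y\mid w)}=\ln\frac{b_{wy}(a)}{b_w(a)},\qquad \psi(m)=\sup_{x,z}\Big|\sum_{|u|=m}\frac{P(xuz)}{P(x)P(z)}-1\Big|.$$

**Lemma 2.** *Let $P$ be stationary with $|\Theta_w(a,y)|\le\delta_{|w|}/4$ for all $w,a,y$. Then:*

- *(a) $|I_w(a,y)|\le\delta_{|w|}$, and hence $\|\ell_{aw}-\ell_w\|_\infty\le2\delta_{|w|}$.*
- *(b) $P(xuz)P(u)=e^{\pm\Gamma_{|u|}}P(xu)P(uz)$ for all words $x,u,z$.*
- *(c) $\psi(qt)\le e^{\Gamma_t}-1+e^\Gamma(1-e^{-\Gamma})^q$ for all $q,t\ge1$. In particular, $\psi(m)\le\eta$ for some $m=\mathrm{poly}(1/\eta)$ that does not depend on $P$.*

Both lemmas are proved in Appendix A.2.

### 4.2 Watermarks

We adapt the definitions of [CGMR24] to arbitrary models and to texts of length $T$.

**Definition 3 (Watermark).** A watermark consists of a randomized map from $P$ to a released model $Q$ and a secret key, and a keyed detector that flags texts. It is *$p$-sound* if, for every $P$ and every fixed text, the text is flagged with probability at most $p$ over the key.

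**Definition 4 (Removal).** The *quality loss* of a model $Z$ is $\mathcal L(P,Z)=\frac1T\mathrm{KL}(Z\|P)$, computed on $T$-token texts. An attacker receives $Q$ and outputs $Z$. It *removes the watermark at loss* $\mathcal L(P,Z)$ if a text drawn from $Z$ is flagged with probability at most $1/2$.

**Definition 5 (Memory).** Let $\Delta_w$ be the logit vector of $Q$ at $w$ minus that of $P$. The *memory* of the watermark is
$$\mathrm{mem}(j)=\max_{|w|=j,\;a}\|\Delta_{aw}-\Delta_w\|_\infty.$$

This definition applies whichever weights or sampling rules were changed to produce $Q$.

## 5 Removing watermarks

Let $\mathrm{suf}(w)$ denote the last $k$ tokens of $w$. A query at $w$ returns $Q(\cdot\mid w)$.

### 5.1 Removing a logit bias exactly

**Theorem 1.** *Let $P$ be stationary. Suppose that $Q(y\mid u)\propto P(y\mid u)\,h_{\mathrm{suf}(u)}(y)$ whenever $|u|\ge k$, for arbitrary positive functions $h$. Let $w=vx$, where $|v|\ge k$ and $x$ is a token. Assume that the matrix $(P(y\mid au))_{a,y}$ is invertible for $u=v$ and for $u=w$. Then $P(\cdot\mid w)$ can be computed exactly from $2n+2$ queries and $O(n^3)$ arithmetic operations.*

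The rank condition holds almost surely for a smoothed language. The cost does not grow with the window length $k$.

The scheme of [CGMR24] has $k=0$. Taking $v$ empty recovers its key, up to an irrelevant additive constant, from contexts of at most two tokens. So its hypothesis on the posterior fails for stationary languages that meet the rank condition.

If we drop efficiency, the bias may depend on the context in any way.

**Theorem 2.** *Consider a scheme with countably many keys, in which each key specifies a vector to be added to the logits at every context. Let $P$ be a random stationary model. Assume that, for each $j$, its law on $j$-token words has a density on the polytope of stationary laws. Then almost surely $P$ is the only stationary model obtained by subtracting some key's bias from $Q$.*

### 5.2 Removing a watermark of unknown form

Our main attack reads one number per query, namely $Y_w=\ln\frac{Q(1\mid w)}{Q(0\mid w)}$.

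**Definition 6 (Decomposable watermark).** Let $k,H\ge1$. A watermark is *$(k,H,\beta)$-decomposable* if, for $|w|\ge k$,
$$Y_w=\phi_{\mathrm{suf}(w)}(\ell_w)+D_w+\xi_w,$$
where the three terms are as follows.

- *A smooth sampler.* The family of functions $\phi:\mathbb R^{n-1}\to\mathbb R$ is independent of $P$. Each is differentiable and satisfies, for all $\ell,\ell'$,
$$1/H\le\|\nabla\phi(\ell)\|_1\le H,\qquad|\phi(\ell')-\phi(\ell)-\langle\nabla\phi(\ell),\ell'-\ell\rangle|\le H\|\ell'-\ell\|_\infty^2.$$
- *A fading term.* $D$ may depend on $P$ in any way, subject to $|D_{aw}-D_w|\le H|w|^{-\beta}$.
- *Keyed noise.* $\xi$ is independent of $(P,\phi,D)$, and $\mathbb E\xi_w^2\le H^2$. On each finite set of contexts, it is a fixed linear image of finitely many independent variables with mean $0$, variance $1$ and subgaussian norm at most $H$. The covariances $\mathbb E\xi_w\xi_{w'}$ are public and computable in polynomial time.

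Taking $\phi(\ell)=\ell(1)$ and $\xi=0$ gives *every* watermark with $\mathrm{mem}(j)\le Hj^{-\beta}$ for $j\ge k$. The noise term covers centered Gaussian biases with any public covariance. It also covers green lists drawn independently for each value of a public function of the context. The sampler term covers, for example, a fixed number of tournament rounds keyed by a sliding window.

**Theorem 3.** *Let $P$ be a smoothed language, let $\beta>\alpha$ be a constant, and let the watermark be $(k,H,\beta)$-decomposable. For every $\eta\in(0,1]$, Algorithm 2 returns a model $Z$ such that, with probability at least $1-e^{-\lambda}$,*
$$Z(y\mid w)=e^{\pm\eta}P(y\mid w)\qquad\text{for all }w\text{ and }y.$$
*Constructing $Z$, and evaluating it at any context, take $\mathrm{poly}(1/\mu,k,H,\lambda,1/\eta)$ time and queries to $Q$.*

The probability is over the language, the watermark and the attack. Note that $n\le1/\mu$. The attack uses the numerical parameters and the covariance of $\xi$. It is not given $\pi$, $\bar\Theta$, $\phi$ or $D$.

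**Corollary 1.** *For any such watermark that is $p$-sound, a polynomial-time attacker removes it at loss at most $1/T$, with probability at least $1-2ep-e^{-\lambda}$.*

The attack has two parts, whose parameters are set in the proofs.

> **Algorithm 1: $\mathsf{Backward}(v)$, for a word $v$ of length $L$.**
>
> 1. Let $w_1,\dots,w_N$ be the words $vu$ with $u\in\{0,1\}^r$, where $N=2^r$.
> 2. Form the $n\times N$ matrix $X_{ai}=Y_{aw_i}-Y_{w_i}$. Let $E_{ai}=\xi_{aw_i}-\xi_{w_i}$ denote its unobserved noise.
> 3. Let $\Pi$ be the orthogonal projection onto the eigenvectors of $\mathbb E[E^\top E]$ with eigenvalue at most $8nH^2$.
> 4. Set $\hat S=\frac1N\big(X\Pi X^\top-\mathbb E[E\Pi E^\top]\big)$.
> 5. If $\hat S$ is positive definite on the vectors that sum to zero, return the probability vector $\hat b_v$ minimizing $x^\top\hat Sx$. Otherwise return the uniform vector.

**Lemma 3.** *Under the hypotheses of Theorem 3, let $\theta\in(0,1)$. There is $L_0=\mathrm{poly}(n,k,H,\lambda,1/\theta)$ with the following property. For every $L\ge L_0$ and a suitable $N=\mathrm{poly}(n,H,L,\lambda,1/\theta)$, with probability at least $1-e^{-\lambda}/2$, all words $v$ of length $L$ satisfy $\|\hat b_v-b_v\|_1\le\theta$.*

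For $|z|\ge L$, let $\hat b(x\mid z)$ be the probability of writing $x$ to the left of $z$, one token at a time from right to left. Each token is drawn from $\hat b_v$, where $v$ consists of the $L$ tokens that follow it.

> **Algorithm 2: $\mathsf{Remove}$.**
>
> 1. Let $z=0^L$. Draw $M$ independent words $u_1,\dots,u_M$ of length $m$ from $\hat b(\cdot\mid z)$.
> 2. Define $\hat P(x)=\frac1M\sum_i\hat b(x\mid u_iz)$.
> 3. Return the model $Z(y\mid w)\propto\hat P(w'y)$. Here $w'$ is the last $t$ tokens of $w$, or all of $w$ if it is shorter.

Learning $P$ to this accuracy from text is much harder. For small $\eta$, take the largest $j$ with $s_j\ge8\eta$, so that $j=\Theta(\eta^{-1/\alpha})$. A model with accuracy $\eta$ determines every weight to within $4\eta$. A fixed model therefore has this accuracy with probability at most $2^{-n^j}$. A learner that sees $q$ clean tokens has $n^q$ possible inputs, so it succeeds with probability at most $n^q2^{-n^j}$.

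The proofs for this section are in Appendices A.3.1–A.3.4.

## 6 Watermarking scheme

By Corollary 1, an unremovable watermark must remember about as long as the language does. We now construct one.

Fix a level $d\ge0$. Call a word of length $d+2$ a *gram*, and call it *active* if its first and last tokens are nonzero. Let $\mathcal S(x)$ be the set of distinct active grams in a text $x$. The owner knows the baseline at level $d$, and so can compute $R_g$ for every active gram $g$. The attacker may know the entire baseline.

> **Algorithm 3: $\mathsf{Watermark}(P)$, with strength $0<\varepsilon\le1$.**
>
> 1. For each active gram $g$, draw an independent uniform angle $U_g$. Set $K_g=\sqrt{1-R_g^2}\,\cos U_g$.
> 2. Replace $R_g$ by $R'_g=R_g\cos\varepsilon+K_g\sin\varepsilon$. Keep $\pi$ and all other weights.
> 3. Release $\pi$ and the resulting weights, which define a stationary model $Q$ by Lemma 1. The secret key is $K$.

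> **Algorithm 4: $\mathsf{Detect}_K(x)$, for a text of length $T$.**
>
> Flag $x$ if $\sum_{g\in\mathcal S(x)}K_g>\sqrt{2\lambda T}$.

The released model is efficient to evaluate, given access to its weights. The proof of Lemma 1 computes $Q(\cdot\mid w)$ with one $n\times n$ matrix scaling for each substring of $w$.

In this section we assume that $n\ge3$ and that $\max\pi\le\chi\min\pi$ for a constant $\chi$. Positive constants $c,C,c_i,C_i$ depend only on $\alpha,B,\rho,d,\chi$. The first lemma controls quality. The second says that natural text favors grams with large weights.

**Lemma 4.** *For all $w$ and $y$, $Q(y\mid w)=e^{\pm C\varepsilon}P(y\mid w)$.*

**Lemma 5.** *There are constants $c_0,c_1,c_2,C_1$ for which the following holds. Call a text $x$ of length $T$ typical for $P$ if $\sum_{g\in\mathcal S(x)}R_g\ge c_0T$. Let $C_1\le T\le c_2n^{d+2}$. Then, except with probability $2e^{-cn^{d+2}}$ over the smoothed language $P$, a text drawn from $P$ is typical with probability at least $1-e^{-c_1T}$.*

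**Theorem 4.** *Let $P$ be a smoothed language with $n\ge3$ and $\max\pi\le\chi\min\pi$. Let $C_2\lambda/\varepsilon^2\le T\le c_2n^{d+2}$, where $C_2$ is a sufficiently large constant.*

1. *(Hiding and memory.) $Q$ has the same distribution as $P$, and $\mathrm{mem}(j)\le4B(j+1)^{-\alpha}$.*
2. *(Quality.) $\mathcal L(P,Q)\le C\varepsilon^2$.*
3. *(Soundness.) The watermark is $e^{-\lambda}$-sound.*
4. *(Detection.) A text drawn from $Q$ is flagged with probability at least $1-3e^{-\lambda}$.*
5. *(Unremovability.) Let an unbounded attacker, knowing the prior and all of $Q$, output any model $Z$. With probability at least $1-2e^{-\lambda}$,*
$$\Pr_{x\sim Z}[x\text{ is not flagged}]\le C\big(\mathcal L(P,Z)+1/T\big)+e^{-\lambda}.$$
*On this event, removing the watermark requires loss at least a constant $c$, independent of $\varepsilon$.*

The proofs are in Appendices A.3.5–A.3.7.

The matrix scaling is essential. Suppose that we instead added $s_d(R'_{awy}-R_{awy})$ to the logit of $y$ whenever the context ends in $aw$. This is the same edit with the same key, but Theorem 1 would undo it exactly.

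**Additional discussion.** Corollary 1 and Theorem 4 apply to the same languages and the same game. Together they show that $\alpha$ is the largest memory exponent of an unremovable watermark on these languages.

The results concern an idealized model, and we report no experiments. A trained transformer is only approximately stationary. Theorem 3 tolerates its errors only if they fit Definition 6, and the polynomial in that theorem is large. The theorem does not cover discontinuous samplers such as Gumbel-max. It covers perturbations of inner layers only when they fit Definition 6, for example by having short memory.

To use our scheme with another architecture, one would train a new network on $Q$. Part 5 of Theorem 4 applies to any such network. One must not publish code that contains $P$.

## A Appendix

### A.1 Concentration bounds and matrix facts

We use the Hoeffding and Azuma inequalities and the following three facts.

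**Fact 1.** *Let $z$ have independent mean-zero coordinates with subgaussian norm at most $H$, where $H\ge1$. Let $U=u+Az$ and $U'=u'+A'z$ be vectors in $\mathbb R^N$. Suppose that $\|A\|_{\rm op},\|A'\|_{\rm op}\le\kappa$ and $\|u\|_2,\|u'\|_2\le\kappa\sqrt N$. Then for $1\le\Lambda\le N$, except with probability $e^{-\Lambda}$,*
$$|\langle U,U'\rangle-\mathbb E\langle U,U'\rangle|=O\big(H^2\kappa^2\sqrt{N\Lambda}\big).$$

The quadratic part has operator norm at most $\kappa^2$ and Frobenius norm at most $\kappa^2\sqrt N$, so the Hanson–Wright inequality [RV13] bounds it. The linear part has coefficient norm at most $2\kappa^2\sqrt N$, so the subgaussian Hoeffding inequality bounds it.

**Fact 2 ([Sin67]).** *Given a positive matrix, and positive row and column sums with the same total, exactly one matrix obtained by positive rescaling of its rows and columns has those sums.*

**Fact 3 ([Bir57]).** *Let $W$ be a positive row-stochastic matrix with $\ln\frac{W_{ay}W_{a'y'}}{W_{ay'}W_{a'y}}\le\delta$ for all indices. Then $\operatorname{osc}\ln(We^h)\le\tanh(\delta/4)\operatorname{osc}h$ for every vector $h$.*

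### A.2 Language models

**Proof of Lemma 1.** Begin with $P(\emptyset)=1$ and $P(y)=\pi(y)$. Suppose that $P$ is defined and positive on words of length at most $j+1$, and that $\sum_aP(aw)=\sum_yP(wy)=P(w)$ for $|w|\le j$.

Fix $w$ of length $j$. The matrix $(P(awy))_{a,y}$ must have row sums $P(aw)$ and column sums $P(wy)$. These have the same total $P(w)$. The matrix has the prescribed weights exactly when it is a rescaling of $(e^{\Theta_w(a,y)})_{a,y}$. Fact 2 gives exactly one such matrix, which completes the induction. ∎

**Proof of Lemma 2.** (a) We have $\|\ell_{aw}-\ell_{a'w}\|_\infty\le\delta_{|w|}/2$, so $P(y\mid aw)=e^{\pm\delta_{|w|}}P(y\mid a'w)$. Averaging over $a'$ with (1) bounds $I_w$. The second claim follows from
$$\ell_{aw}(y)-\ell_w(y)=I_w(a,y)-I_w(a,0).\tag{2}$$

(b) The logarithm of $P(xuz)P(u)/(P(xu)P(uz))$ telescopes into terms $I_w(a,y)$. There is one term for each position in $x$ and each position in $z$. Here $a,y$ are the tokens at those positions and $w$ is the word between them. At most $j-|u|+1$ terms have $|w|=j$. Apply (a).

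(c) Fix $x$ and put $f_m(z)=\sum_{|u|=m}P(xuz)/(P(x)P(z))$. Write $b(u\mid z)=P(uz)/P(z)$. Then
$$f_{m+t}(z)-1=\sum_{|u|=t}b(u\mid z)\,\big(f_m(uz)-1\big).$$
By (b), $b(u\mid z)\ge e^{-\Gamma}P(u)$ and $f_m(uz)=e^{\pm\Gamma_t}f_m(u)$. Also $\sum_{|u|=t}P(u)f_m(u)=1$. Split $b(\cdot\mid z)$ into $e^{-\Gamma}P$ and a nonnegative remainder of mass $1-e^{-\Gamma}$. This gives
$$\psi(m+t)\le e^{-\Gamma}(e^{\Gamma_t}-1)+(1-e^{-\Gamma})\psi(m).$$
Iterate, starting from $\psi(0)\le e^\Gamma$. ∎

### A.3 Deferred proofs

#### A.3.1 Proof of Theorem 1

Let $u\in\{v,w\}$ and $h=h_{\mathrm{suf}(u)}$. The same $h$ is used at every context $au$. Let $\kappa_u=\sum_yP(y\mid u)h(y)$, and define $\kappa_{au}$ in the same way. The matrix $\mathbf Q_u=(Q(y\mid au))_{a,y}$ is a positive rescaling of an invertible matrix, so it is invertible.

Multiplying (1) by $h(y)/\kappa_u$ gives
$$Q(y\mid u)=\sum_a\tilde b_u(a)\,Q(y\mid au),\qquad\text{where }\tilde b_u(a)=b_u(a)\frac{\kappa_{au}}{\kappa_u}.$$
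So $n+1$ queries and one linear solve yield $\tilde b_u$. Do this for both $v$ and $w$. We can then compute the true backward model at $w$, because
$$\tilde b_v(a)\frac{Q(x\mid av)}{Q(x\mid v)}=b_v(a)\frac{P(x\mid av)}{P(x\mid v)}=b_w(a).$$
Hence we know the vector $\tau(a)=b_w(a)/\tilde b_w(a)=\kappa_w/\kappa_{aw}$.

Now take $h=h_{\mathrm{suf}(w)}$. Since $\sum_yP(y\mid aw)=1$, we have $\sum_yQ(y\mid aw)\,\kappa_w/h(y)=\tau(a)$. Thus $\mathbf Q_w^{-1}\tau=\kappa_w/h$, and
$$P(y\mid w)=Q(y\mid w)\,(\mathbf Q_w^{-1}\tau)(y).\qquad∎$$

The rank condition at $u$ says that $\det(e^{\Theta_u(a,y)})_{a,y}\ne0$. This determinant is analytic in the weights. It equals $1$ when $\Theta_u(a,y)=\mathbf 1[a=y\neq0]\ln2$. So it vanishes only on a null set.

#### A.3.2 Proof of Theorem 2

There are countably many pairs of keys. It therefore suffices to fix the difference $\Delta$ of two biases, with $\Delta_w\neq0$ for some $w$, and show that adding $\Delta$ to the logits of $P$ almost surely gives a non-stationary model $P'$.

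Consider the equations $\sum_aP'(awy)=P'(wy)$, one for each $y$. They are rational in the law of $P$ on words of length $|w|+2$. So they hold either on a null set, or for every positive stationary law on these words. Suppose the latter.

Let $P$ be uniform on words of length $|w|+1$. For a permutation $\varpi$ and $0<\iota<1$, set
$$P(y\mid aw)=(1-\iota)\mathbf 1[y=\varpi(a)]+\iota/n.$$
Use uniform predictions at the other contexts of this length. The displayed matrix is doubly stochastic, so this law is stationary. The values $P'(aw)$ and $P'(wy)$ do not depend on $\varpi$ or $\iota$.

Letting $\iota\to0$ gives $P'(aw)=P'(w\,\varpi(a))$ for every $a$ and $\varpi$. So $P'(\cdot\mid w)$ is uniform, as is $P(\cdot\mid w)$. This contradicts $\Delta_w\ne0$. ∎

#### A.3.3 Proof of Lemma 3

*Parameters.* With $C$ a large absolute constant, put
$$\delta=\delta_L,\qquad\sigma=\frac{\rho\,2^{-\alpha}\delta}{5nH},\qquad\Lambda=\lambda+(L+2)\ln n+2,\qquad\zeta=CnH^4\sqrt{\Lambda/N}.$$
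Let $N=2^r$ be the least power of two with $N\ge\Lambda$ and $\zeta\le(\theta\sigma/10)^2$. Then $N$ is polynomial, and $1\le r=O(\log(nHL\lambda/\theta))$.

Put $\omega=10Hr\delta^2+HL^{-\beta}$. We have $\omega/\sigma=O\big(nH^2(rL^{-\alpha}+L^{\alpha-\beta})\big)$. Since $\beta>\alpha$, every $L$ above a polynomial $L_0$ satisfies
$$L\ge k,\qquad r\le L,\qquad r\delta\le1,\qquad\omega\le\theta\sigma/10.$$

Fix $v$. The words $w_i$ have length $J=L+r$, and $s_J\ge\rho\,2^{-\alpha}\delta$. Define
$$\gamma_i=\nabla\phi_{\mathrm{suf}(w_i)}(\ell_{w_i}),\qquad A_{ai}=\langle\gamma_i,\ell_{aw_i}-\ell_{w_i}\rangle.$$
Since $\mathrm{suf}(aw_i)=\mathrm{suf}(w_i)$, Definition 6 and Lemma 2(a) give $X=A+F+E$ with
$$|A_{ai}|\le2H\delta,\qquad|F_{ai}|\le4H\delta^2+HL^{-\beta}.$$
Both $A$ and $F$ are determined by $(P,\phi,D)$. Let $S=\frac1N(A+F)\Pi(A+F)^\top$, and define the seminorm $\|x\|_S=\sqrt{x^\top Sx}$.

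*Step 1: $b_v$ is nearly a null vector.* By (1), $\sum_ab_{w_i}(a)e^{I_{w_i}(a,y)}=1$. Since $|e^s-1-s|\le s^2$ for $|s|\le1$, we get $|\sum_ab_{w_i}(a)I_{w_i}(a,y)|\le\delta^2$. With (2), this gives
$$\Big|\sum_ab_{w_i}(a)A_{ai}\Big|\le2H\delta^2.$$
Applying Lemma 2(a) $r$ times gives $b_{w_i}(a)=e^{\pm r\delta}b_v(a)$, so $\|b_{w_i}-b_v\|_1\le2r\delta$. Every entry of $b_v^\top A$ is thus at most $6Hr\delta^2$ in absolute value. Adding $F$, we obtain
$$\|b_v\|_S\le\omega.\tag{3}$$

*Step 2: no vector that sums to zero is nearly null.* The trace of $\mathbb E[E^\top E]$ is at most $4nNH^2$. So $\Pi$, which is deterministic, has rank at least $N/2$.

Condition on $\phi$ and on the weights below level $J$. By Lemma 1, this fixes every $\ell_{w_i}$, and hence every $\gamma_i$. The level-$J$ variables $R$ remain independent and uniform. Put
$$\tilde A_{ai}=A_{ai}-A_{0i}=\sum_{y\ne0}\gamma_i(y)\,\Theta_{w_i}(a,y).$$
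Let $x$ sum to zero. Then $x^\top A=x^\top\tilde A$, and the $N$ entries of this vector are independent. Since $\sum_{a\ne0}|x_a|\ge\|x\|_1/2$, entry $i$ has variance
$$\frac{s_J^2}3\,\|\gamma_i\|_2^2\sum_{a\ne0}x_a^2\ \ge\ \frac{s_J^2\,\|x\|_1^2}{12n^2H^2}.$$
For a vector $V$ with independent entries, $\mathbb E\|\Pi V\|_2^2\ge\sum_i\Pi_{ii}\operatorname{Var}V_i$. Therefore
$$\tfrac1N\,\mathbb E\|\Pi\tilde A^\top x\|_2^2\ge\sigma^2\|x\|_1^2.$$

Each row of $\tilde A$ has entries bounded by $H$. It is an affine function of the level-$J$ variables, and distinct entries use disjoint variables, so its linear part has operator norm at most $H$. By Fact 1, each entry of $\frac1N\tilde A\Pi\tilde A^\top$ is within $\zeta$ of its mean, except with probability $e^{-\Lambda}$. When all of them are, every $x$ that sums to zero satisfies
$$\|x\|_S\ge\big(\sqrt{\sigma^2-\zeta}-\omega\big)\|x\|_1\ge\tfrac\sigma2\|x\|_1.\tag{4}$$
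Here we used only $|F_{ai}|\le\omega$, so $F$ may depend on the level-$J$ weights.

*Step 3: the noise cancels.* Now condition on $(P,\phi,D)$. Then $\mathbb E\hat S=S$. Write row $a$ of $E$, as a column vector, in the form $M_az$, where $z$ consists of the independent variables of Definition 6. Then $\mathbb E[E^\top E]=\sum_aM_aM_a^\top$, so $\|\Pi M_a\|_{\rm op}^2\le8nH^2$. The entries of $A+F$ are at most $7H$ in absolute value.

Apply Fact 1 to the projected rows of $X$, with $\kappa=7H\sqrt n$. Each entry of $\hat S-S$ is at most $\zeta$ in absolute value, except with probability $e^{-\Lambda}$.

*Conclusion.* Over all $v$ and all entries, Steps 2 and 3 fail with probability at most $2n^{L+2}e^{-\Lambda}\le e^{-\lambda}/2$. Suppose that neither fails.

By (4) and $\zeta<\sigma^2/4$, the test in line 5 of Algorithm 1 passes. Minimality of $\hat b_v$ gives $\|\hat b_v\|_S^2\le\|b_v\|_S^2+2\zeta$. By (3) and (4),
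$$\tfrac\sigma2\|\hat b_v-b_v\|_1\le\|\hat b_v\|_S+\|b_v\|_S\le2\omega+\sqrt{2\zeta}\le\tfrac{\theta\sigma}2.\qquad∎$$

#### A.3.4 Proofs of Theorem 3 and Corollary 1

Choose $t$ with $\Gamma_t\le\eta/2$ and $m$ with $\psi(m)\le\eta/24$. Then choose $\theta$ and $L\ge L_0$ so that
$$\nu:=\Gamma_L+2\theta e^\Gamma/\mu\le\frac{\eta}{12(t+m+1)}.$$
By Lemmas 2 and 3, all of $t,m,1/\theta,L,N$ can be taken polynomial. Assume the event of Lemma 3.

Lemma 2(b) gives $b_v(a)\ge\mu e^{-\Gamma}$. It also shows that cutting a backward context to its first $L$ tokens changes each probability by a factor $e^{\pm\Gamma_L}$. So each step of $\hat b$ is accurate to a factor $e^{\pm\nu}$, and
$$\hat b(x\mid z')=e^{\pm|x|\nu}\,P(xz')/P(z')\qquad\text{whenever }|z'|\ge L.$$

Fix $x$ with $|x|\le t+1$. The summands of $\hat P(x)$ are independent. By Lemma 2(b), they lie in $[0,e^{\Gamma+1}P(x)]$. Their mean is
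$$\sum_{|u|=m}\hat b(xu\mid z)=e^{\pm\eta/12}\sum_{|u|=m}\frac{P(xuz)}{P(z)}=e^{\pm\eta/6}P(x).$$
Take $M=O\big((\lambda+(t+2)\ln n)/\eta^2\big)$. By Hoeffding's inequality and a union bound, $\hat P(x)=e^{\pm\eta/4}P(x)$ for all such $x$, except with probability $e^{-\lambda}/2$. Then
$$Z(y\mid w)=e^{\pm\eta/2}P(y\mid w')=e^{\pm\eta}P(y\mid w),$$
where the last step is Lemma 2(b). Constructing $Z$ takes $Mm$ calls to Algorithm 1. Evaluating it takes at most $nM(t+1)$ calls. ∎

For the corollary, take $\eta=1/T$. On the event of Theorem 3, $Z(x)\le eP(x)$ for every text $x$ of length $T$. So $\mathcal L(P,Z)\le1/T$. By soundness, the $P$-measure of the flagged texts has expectation at most $p$. By Markov's inequality, it exceeds $1/(2e)$ with probability at most $2ep$. Otherwise their $Z$-measure is at most $1/2$. ∎

#### A.3.5 Proof of Lemma 4

The point $(R_g,K_g)$ lies in the unit disk, so a rotation by $\varepsilon$ gives $|R'_g-R_g|\le\varepsilon$. The weights of $Q$ and $P$ at level $j$ thus differ by at most $\varepsilon_j$, where $\varepsilon_d=s_d\varepsilon$ and all other $\varepsilon_j$ are zero.

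Let $u_j$ be the largest of the quantities
$$\operatorname{osc}_y\ln\frac{Q(wy)}{P(wy)}\quad\text{and}\quad\operatorname{osc}_a\ln\frac{Q(aw)}{P(aw)}$$
over all $w$ of length $j$. The first-token laws agree, so $u_0=0$.

Fix $w$ of length $j$. By the proof of Lemma 1, there are vectors $f,h$ with
$$\Big|\ln\frac{Q(awy)}{P(awy)}-f(a)-h(y)\Big|\le\varepsilon_j.$$
Both models are stationary. Summing over $y$, and separately over $a$, gives
$$\frac{Q(aw)}{P(aw)}=e^{\pm\varepsilon_j}e^{f(a)}\sum_yP(y\mid aw)e^{h(y)},\qquad\frac{Q(wy)}{P(wy)}=e^{\pm\varepsilon_j}e^{h(y)}\sum_ab_{wy}(a)e^{f(a)}.$$
Both stochastic matrices here have log cross ratios at most $\delta_j$. With $\tau=\tanh(\delta_j/4)$, Fact 3 gives
$$\operatorname{osc}f\le u_j+2\varepsilon_j+\tau\operatorname{osc}h,\qquad\operatorname{osc}h\le u_j+2\varepsilon_j+\tau\operatorname{osc}f.$$
Since $1/(1-\tau)\le e^{\delta_j/2}$, it follows that
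$$u_{j+1}\le\max(\operatorname{osc}f,\operatorname{osc}h)+2\varepsilon_j\le e^{\delta_j}(u_j+4\varepsilon_j).$$
As $\sum_j\delta_j\le\Gamma$, we get $u_j\le4e^\Gamma s_d\varepsilon$ for every $j$.

Finally, the log ratio of two probability vectors takes both a nonnegative and a nonpositive value. Its absolute value is therefore at most its oscillation. ∎

#### A.3.6 Proof of Lemma 5

Put $G=n^{d+2}$, and set $R_g=0$ for inactive grams. Condition on all levels other than $d$. Let $P^0$ be the stationary model obtained by setting $R=0$ at level $d$.

By Lemma 2(b) and the assumption on $\pi$, all next-token probabilities of $P$ and $P^0$ lie in $[c/n,C/n]$. Hence the probability of any gram, given any preceding text, is $\Theta(1/G)$.

*The mean.* We have $\ln\frac{P(awy)}{P^0(awy)}=s_dR_{awy}+f_w(a)+h_w(y)$ for some vectors $f_w,h_w$. The two models agree on words of length $d+1$. So $f_w$ and $h_w$ vanish when summed against $P-P^0$, and
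$$s_d\sum_g\big(P(g)-P^0(g)\big)R_g=\sum_g\big(P(g)-P^0(g)\big)\ln\frac{P(g)}{P^0(g)}\ge\frac cG\sum_g\ln^2\frac{P(g)}{P^0(g)}.\tag{5}$$
The inequality uses $(p-q)\ln(p/q)\ge\min(p,q)\ln^2(p/q)$.

Split the nonzero tokens into $\lfloor(n-1)/2\rfloor\ge n/4$ disjoint pairs, leaving at most one out. A word $w$ of length $d$ and two pairs $\{a,a'\},\{y,y'\}$ define a block of four grams. There are at least $G/16$ such blocks, and they are disjoint. On a block, the alternating sum of $\ln(P/P^0)$ equals
$$s_d\,(R_{awy}-R_{awy'}-R_{a'wy}+R_{a'wy'}).$$
The block contributes at least a quarter of the square of this to the last sum in (5). The expressions in parentheses are independent across blocks and bounded by $4$, and they have second moment $4/3$. By Hoeffding's inequality, there is a constant $c_0>0$ such that
$$\sum_g\big(P(g)-P^0(g)\big)R_g\ge5c_0,$$
except with probability $e^{-cG}$.

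The model $P^0$ is fixed by the conditioning, and $\sum_gP^0(g)^2\le C/G$. So $\sum_gP^0(g)R_g\ge-c_0$, except with probability $e^{-cG}$. Outside these two events,
$$\sum_gP(g)R_g\ge4c_0.\tag{6}$$

*Concentration along the text.* Fix a $P$ that satisfies (6), and draw $x$ from it. For $1\le i\le T'=T-d-1$, let $g_i$ be the gram starting at position $i$. Put $V_i=R_{g_i}$ if $g_i$ has not occurred earlier, and $V_i=0$ otherwise. Then $\sum_iV_i=\sum_{g\in\mathcal S(x)}R_g$.

Fix $j<i$ and the tokens before position $i$. Exactly one value of $g_i$ makes $g_i=g_j$, even when the two grams overlap. So $g_i$ is a repeat with conditional probability at most $CT/G$. This is at most $c_0/2$ if $c_2$ is small enough.

Choose a constant $m$ with $\psi(m)\le c_0/2$. By (6) and the definition of $\psi$,
$$\mathbb E[V_i\mid x_1,\dots,x_{i-m-1}]\ge4c_0-\tfrac{c_0}2-\tfrac{c_0}2=3c_0.$$
For $i\le m+1$ the conditioning is empty, and stationarity gives the same bound.

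Split the indices into residue classes modulo $m+d+2$. Within a class, all terms before $V_i$ are determined by $x_1,\dots,x_{i-m-1}$. By Azuma's inequality, each class has average at least $2c_0$, except with probability $e^{-cT}$. There are constantly many classes. So for $T\ge C_1$, we get $\sum_iV_i\ge2c_0T'\ge c_0T$, except with probability $e^{-c_1T}$. ∎

#### A.3.7 Proof of Theorem 4

*Part 1.* By Archimedes' theorem, $(R_g,K_g)$ are the first two coordinates of a uniform point on the unit sphere in $\mathbb R^3$. Put $K'_g=K_g\cos\varepsilon-R_g\sin\varepsilon$. Rotation invariance shows that $(R'_g,K'_g)$ has the same law as $(R_g,K_g)$. These pairs are independent of one another and of the other weights. So $Q$ has the same distribution as $P$. Lemma 2(a), applied to both models, bounds the memory.

*Part 2.* If two distributions have log ratio at most $u$ in absolute value, their KL divergence is at most $u(e^u-1)$. Apply Lemma 4 and the chain rule.

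*Part 3.* Given $P$, the $K_g$ are independent, have mean zero and lie in $[-1,1]$. Since $|\mathcal S(x)|\le T$, Hoeffding's inequality gives the claim.

For the remaining parts, call a text $x$ *lucky* if $\sum_{g\in\mathcal S(x)}K'_g<-2\sqrt{\lambda T}$. Given $Q$, the $K'_g$ are independent and symmetric, and they lie in $[-1,1]$. So any text produced from $Q$ and independent randomness is lucky with probability at most $e^{-2\lambda}$.

Take $C_2$ large enough that Lemma 5 applies, that both its error probabilities are at most $e^{-\lambda}$, and that
$$c_0T\sin\varepsilon-2\sqrt{\lambda T}>\sqrt{2\lambda T}.\tag{7}$$

*Part 4.* By Part 1, Lemma 5 applies to $Q$ with $R'$ in place of $R$. So a text drawn from $Q$ is typical for $Q$ and not lucky, except with probability $3e^{-\lambda}$. Since $K_g=R'_g\sin\varepsilon+K'_g\cos\varepsilon$, such a text is flagged by (7).

*Part 5.* We have
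$$K_g\cos\varepsilon=R_g\sin\varepsilon+K'_g,$$
and $0<\cos\varepsilon\le1$. By (7), every text that is typical for $P$ and not lucky is flagged. It remains to bound the mass that $Z$ gives to the two exceptional sets.

The $Z$-measure of the lucky texts has expectation at most $e^{-2\lambda}$. By Markov's inequality, it is at most $e^{-\lambda}$, except with probability $e^{-\lambda}$.

Let $\mathcal A$ be the set of texts that are not typical for $P$. By Lemma 5, $P(\mathcal A)\le e^{-c_1T}$, except with probability $e^{-\lambda}$. The data-processing inequality then gives
$$\mathrm{KL}(Z\|P)\ge Z(\mathcal A)\,c_1T-\ln2.$$
Combining the two bounds, with probability at least $1-2e^{-\lambda}$,
$$\Pr_{x\sim Z}[x\text{ is not flagged}]\le\frac{\mathcal L(P,Z)}{c_1}+\frac{\ln2}{c_1T}+e^{-\lambda}.$$
For large $C_2$ and $\lambda\ge2$, the last two terms sum to at most $1/4$. Removing the watermark therefore requires $\mathcal L(P,Z)\ge c_1/4$. ∎
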